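# A Cube-Root Bound on Newton Steps for a Linear Program Warm-Started from a Basis with Few Wrong Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a standard-form linear program with $n$ variables, full row rank, and an optimal solution. The warm start is a set of columns, typically a basis that is neither primal nor dual feasible. It is assumed to differ in at most $k$ indices from the set of variables that are positive in some optimal solution. No numerical closeness to a solution is assumed. For integer data of bit length $L$ and $1\le k\le\sqrt n$, we give a deterministic potential reduction algorithm that identifies the correct set in

$$O\big((kn)^{1/3}L\ln^3 n\big)$$

Newton steps, counted in exact real arithmetic. The classical bound is $O(\sqrt n\,L)$. If the primal and dual solutions are unique, the set found is the optimal basis, and $k$ need not be known, at the cost of one more logarithmic factor. The algorithm shifts the nonnegativity constraints, and enlarges a shift only where the warm start predicts that doing so is harmless.

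## 1. Introduction

When a linear programming model is modified and solved again, the old optimal basis often has most of its columns in common with the new one. Freund [8] notes that the simplex method profits from such a basis in practice, although no complexity guarantee accounts for this. He then develops an interior method for

$$\text{P:}\qquad \text{minimize } c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0,$$

whose warm start is an infeasible point. That method relaxes $x\ge 0$ to $x+h(c^Tx-B)\ge0$, where $h>0$ is a fixed shift vector and $B$ is a lower bound on the optimal value. It requires $h^Ts$ to be small for every dual feasible slack vector $s$.

At an optimal slack vector $s^*$, the quantity $h^Ts^*$ does not depend on the components of $h$ in the optimal basis. A warm-start basis can therefore be read as a list, containing a few errors, of constraints that may be shifted at no cost. This paper asks whether that list alone can make an interior method faster.

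We show that it can. If the list has at most $k$ errors, with $1\le k\le\sqrt n$, and the data are integers of bit length $L$, then all the errors can be located in $O((kn)^{1/3}L\ln^3n)$ Newton steps (Theorem 3.1). Errors are counted against the optimal partition, which is the optimal basis when the primal and dual solutions are unique. The main work in a Newton step is solving two systems with one matrix $A\Theta A^T$, where $\Theta$ is positive diagonal. The basic solution of the warm start may be arbitrarily far from the optimum in every coordinate.

For general linear programs, the bound $O(\sqrt nL)$ is due to Renegar [14]. It is attained from an infeasible start by Ye, Todd and Mizuno [18], and for identifying the optimal partition by Mehrotra and Ye [13]. Lee and Sidford [11] replace $n$ by the rank of the constraint matrix, up to logarithms. The warm-start analyses of Freund [8, 9], Yildirim and Wright [19], and Skajaa, Andersen and Ye [16] use numerical closeness to reduce the logarithmic term, while the power of $n$ remains at least one half. Cartis and Yan [2] use shifts for the opposite purpose of predicting the active set.

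Exponents below one half are known for special structures, such as unit-capacity flows [12] and M-matrices [17], and for regression at low accuracy [4]. We know of no earlier bound of this kind for an arbitrary matrix $A$ in terms of the number of wrong columns. When $A$ has $n/2$ rows, for example, Theorem 3.1 improves the general bounds above by a power of $n$ whenever $k\le n^{1/2-\delta}$ for a fixed $\delta>0$.

The algorithm has two ingredients. The first is a change in the search direction. In scaled variables, the usual Newton direction satisfies $u_j+v_j=\gamma$ for each complementary pair. We use

$$\sinh u_j+v_j=\gamma$$

instead, where $u_j$ belongs to the variable that the warm start expects to vanish. This keeps every $|u_j|$ of order $\ln n$, so a long step respects the shifted constraints on those variables. The step may violate the other shifted constraints, and we then enlarge their shifts. This does damage only at the $k$ wrong indices. The damage is charged to the growth of their weights, an accounting idea taken from Clarkson [6].

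The second ingredient computes this direction with about $1+(\gamma\sqrt n)^{2/3}$ Newton steps, using the proximal point method [15] with extrapolated starting points. The exponent is familiar from convex minimization [1, 4, 5], whereas our equation is of saddle-point type. Acceleration for such problems is an active subject (see [3]), and we claim no priority for this exponent for monotone equations in general.

Section 2 gives notation, assumptions, and preliminary results. Section 3 presents the potential reduction algorithm, Algorithm 1, and the main theorem. Section 4 presents Algorithm 2, which computes the direction. Section 5 contains remarks, and the Appendix collects inequalities for the hyperbolic sine.

## 2. Notation, Assumptions, and Preliminaries

The matrix $A$ is $m\times n$ with $n\ge2$, and $N=n+1$. The vector of ones is $e$. For vectors $h$ and $g$, the corresponding diagonal matrices are $H$ and $G$. The function $\sinh$ acts on vectors componentwise, $\phi(a)=a\sinh a$, and $\triangle$ denotes symmetric difference. We work in exact real arithmetic, including evaluation of elementary functions.

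The dual of P is

$$\text{D:}\qquad \text{maximize } b^T\pi\quad\text{s.t.}\quad A^T\pi+s=c,\ \ s\ge0 .$$

We assume:

**A1:** $A$ has rank $m$.

**A2:** P and D have optimal solutions.

By the Goldman–Tucker theorem [10], there is an optimal pair with $x^*+s^*>0$. The set $\beta^*=\{j:x^*_j>0\}$ is the same for all such pairs, and it defines the optimal partition. Our only information about the solution is the following.

**A3:** We are given a set $\beta\subseteq\{1,\dots,n\}$ and an integer $k$, $1\le k\le n$, such that $E=\beta\,\triangle\,\beta^*$ has at most $k$ elements.

If $\beta$ and $\beta^*$ are bases, then $|E|$ is twice the number of columns that must be exchanged. The analysis does not need either set to be a basis.

Fix an optimal pair with $x^*+s^*>0$ and let

$$\chi=\frac{1+e^T(x^*+s^*)}{\min\{1,\ \min_j(x_j^*+s_j^*)\}} .$$

For integer data of total bit length $L\ge n$, the pair can be chosen with $\ln\chi=O(L)$. Indeed, by Cramer's rule, each coordinate that can be positive on the primal or dual optimal face is positive at a point of that face whose nonzero coordinates lie between $2^{-O(L)}$ and $2^{O(L)}$. It suffices to average these points.

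We use the homogeneous form of the optimality equations [10, 18]:

$$Ax=bx_0,\qquad A^T\pi+s=cx_0,\qquad s_0=b^T\pi-c^Tx. \tag{1}$$

For $j=0,\dots,n$, rename the variables as

$$(z_j,w_j)=\begin{cases}(s_j,x_j)&\text{if } j\in\beta\cup\{0\},\\ (x_j,s_j)&\text{otherwise.}\end{cases}$$

Thus $z$ collects the variables that the warm start expects to be zero. Let $V\subseteq R^N\times R^N$ be the subspace of pairs $(z,w)$ that arise from solutions of (1).

**Proposition 2.1.**

(i) If $(z,w)$ and $(\tilde z,\tilde w)$ lie in $V$, then $z^T\tilde w+w^T\tilde z=0$.

(ii) For every positive diagonal matrix $Q$ and every $r\in R^N$, exactly one $(z,w)\in V$ satisfies $Qz+w=r$. It can be found by solving two systems with a matrix $A\Theta A^T$, where $\Theta$ is positive diagonal.

*Proof.* Equations (1) give $x^Ts+x_0s_0=0$. Hence $z^Tw=0$ on $V$, and (i) follows by polarization.

In (ii), the added equations have the form $x+\Theta s=p$ and $x_0+\theta_0s_0=p_0$ with $\theta_0>0$. Together with (1) they form a square system. If $p=0$ and $p_0=0$, then $s^T\Theta s+\theta_0s_0^2=0$. So $s,s_0,x,x_0$ vanish, and $\pi=0$ by A1. The system is therefore nonsingular.

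Eliminating $x$ and $s$ gives $A\Theta A^T\pi=(b+A\Theta c)x_0-Ap$. Two solves express all the variables in terms of $x_0$, which is then found from one scalar equation. ∎

We call one such computation a *Newton step*. Besides the two solves, it takes a constant number of products with $A$ and $A^T$, and $O(n)$ further operations.

Let $(z^*,w^*)\in V$ be obtained from $(x^*,s^*)$ with $x_0=1$ and $s_0=0$, and then scaled so that $\min_j(z_j^*+w_j^*)=1$. Then $e^T(z^*+w^*)=\chi$, and

$$z_j^*\ge1,\ w_j^*=0\quad(j\in E),\qquad\qquad z_j^*=0,\ w_j^*\ge1\quad(j\notin E). \tag{2}$$

A *shift* is a pair of positive vectors $h,g\in R^N$. It corresponds to the relaxed constraints $z+h\ge0$ and $w+g\ge0$. Define

$$\mu=\frac{h^Tg}{2N},\qquad \omega_j=\frac{h_jg_j}{\mu},\qquad W=h^Tw^*+g^Tz^* .$$

The *weights* $\omega_j$ sum to $2N$, and the shift is *balanced* if all of them are at least 1. The *price* $W$ is the primal-dual counterpart of $h^Ts^*$. It is used only in the analysis.

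**Proposition 2.2.** If the shift is balanced and $W^2<\mu$, then $E=\{j:h_j>g_j\}$.

*Proof.* For $j\in E$, (2) gives $g_j\le W<\sqrt\mu$, and so $h_j\ge\mu/g_j>\sqrt\mu$. For $j\notin E$, the same argument applies with $h$ and $g$ exchanged. ∎

Given a balanced shift, we use the scaled subspace

$$\bar V=\{(u,v):(Hu,Gv)\in V\}$$

and the inner product $\langle p,q\rangle=\sum_j\omega_jp_jq_j$. Throughout, $\|\cdot\|$ is the norm of this inner product. We have

$$\langle u,v\rangle=0\ \text{ on }\bar V,\qquad \|e\|=\sqrt{2N},\qquad \max_j|p_j|\le\|p\|\le\sum_j\omega_j|p_j|. \tag{3}$$

Solving $Qu+v=r$ over $\bar V$ is again one Newton step.

**Proposition 2.3.** If $(u,v)\in\bar V$, then $\sum_j\omega_j\phi(u_j)\le\|\sinh u+v\|^2$.

*Proof.* Call the sum $\Phi$. By (3), $\Phi=\langle u,\sinh u+v\rangle\le\|u\|\,\|\sinh u+v\|$. By Proposition A.1, $\|u\|^2\le\Phi$. ∎

## 3. Potential Function Reduction Algorithm 1

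In view of Proposition 2.2, we seek a balanced shift for which $W^2/\mu$ is small. Progress is measured by the potential function

$$F(h,g)=\ln\frac{W^2}{\mu}-8\sum_{j\in E}\ln\omega_j ,$$

whose barrier term involves only the wrong indices. The algorithm decreases $F$ without being able to evaluate it.

**Algorithm 1** $(A,b,c,\beta,k)$

**Step 0 (Initialization).** Set $h=g=e$ and

$$\gamma=\frac1{120k},\qquad \alpha=\frac1{2\ln(3N)} .$$

**Step 1 (Current Estimate).** Report $\tilde\beta=\beta\,\triangle\,\{j\ge1:h_j>g_j\}$.

**Step 2 (Compute Direction).** Use Algorithm 2 to find $(u,v)\in\bar V$ with

$$\|\sinh u+v-\gamma e\|\le\gamma^2. \tag{4}$$

**Step 3 (Reset Shifts).** With $\phi_j=\phi(u_j)$, set

$$h_j'=h_j(1+\alpha u_j),\qquad g_j'=g_j\,\frac{1+\alpha\gamma}{1+\alpha u_j}\left(1+\alpha\phi_j+\frac{4\alpha\gamma^2}{\omega_j}\right). \tag{5}$$

Replace $(h,g)$ by $(h',g')$ and go to Step 1.

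Step 2 produces the point $(z,w)=\alpha(Hu,Gv)$ of $V$. If its shifted slacks $z+h$ and $w+g$ were taken as the new shift, the price would not change, by Proposition 2.1(i). Step 3 does take $h'=z+h$. However, $w+g$ may have negative components, so $g'$ is chosen to make every product $h_jg_j$ grow by at least the factor $1+\alpha\gamma$. The term $\alpha\phi_j$ gives extra weight to indices at which this correction may be large. The last term in (5) preserves balance.

The performance of Algorithm 1 rests on two lemmas, proved below, and on Theorem 4.1. That theorem states that Step 2 takes $O((1+(n/k^2)^{1/3})\ln^2n)$ Newton steps. Primes denote quantities after Step 3.

**Lemma 3.1 (Balance).** If $(h,g)$ is a balanced shift, then so is $(h',g')$. Moreover, $\mu'\ge(1+\alpha\gamma)\mu$, and for every $j$,

$$|\alpha u_j|\le\tfrac12,\qquad 1+\alpha\phi_j\le(1+4\alpha\gamma^2)\,\frac{\omega_j'}{\omega_j}. \tag{6}$$

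**Lemma 3.2 (Potential Improvement).** Under A1–A3, every iteration satisfies

$$F(h',g')\le F(h,g)-\alpha\gamma/2 .$$

**Theorem 3.1.** Assume A1–A3, and let

$$I=480\,k\ln(3N)\,\big(\ln(2\chi^2)+8k\ln N\big).$$

Whenever Algorithm 1 has completed more than $I$ iterations, it reports $\tilde\beta=\beta^*$. The first $\lfloor I\rfloor+1$ iterations take

$$O\Big(\big(k+(kn)^{1/3}\big)\,(\ln\chi+k\ln n)\,\ln^3n\Big) \tag{7}$$

Newton steps. For integer data of bit length $L$ and $k\le\sqrt n$, the set $\beta^*$ is thus found in $O((kn)^{1/3}L\ln^3n)$ Newton steps.

*Proof.* Initially $W=\chi$, $\mu=1/2$, and all weights equal 2. So the shift is balanced, and $F=\ln(2\chi^2)-8|E|\ln2$. Weights never exceed $2N$. After $i$ iterations, Lemmas 3.1 and 3.2 therefore give a balanced shift with

$$\ln\frac{W^2}{\mu}\le F+8|E|\ln(2N)\le\ln(2\chi^2)+8k\ln N-\frac{i\alpha\gamma}{2}.$$

The right side is negative for $i>I$, and Proposition 2.2 then gives $\tilde\beta=\beta\,\triangle\,E=\beta^*$.

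Multiplying the number of iterations by the bound of Theorem 4.1 gives (7). If $k\le\sqrt n$, then $k\le(kn)^{1/3}$ and $k\ln n=O(L)$. Since we may take $\ln\chi=O(L)$, the last assertion follows by stopping after the corresponding number of iterations. ∎

**Corollary 3.1.** Assume A1, and suppose that P and D have unique optimal solutions. Let $\beta$ be any set of columns and let $k=\max\{1,|\beta\,\triangle\,\beta^*|\}$. The optimal basis can be found and verified, without knowledge of $k$ or $\chi$, using a number of linear systems that is $O(\ln n)$ times (7).

*Proof.* Uniqueness of $x^*$ implies that the columns in $\beta^*$ are independent. Uniqueness of the dual solution implies that they span $R^m$. So $\beta^*$ is the optimal basis.

Run copies of Algorithm 1 with the parameter values $\min\{2^i,n\}$, $0\le i\le\lceil\log_2n\rceil$, giving one Newton step to each in turn. Test every reported set for being a primal and dual feasible basis, and stop at the first success. One copy has a parameter between $k$ and $2k$, and Theorem 3.1 applies to it. Each iteration contains a Newton step, so the tests change the count by at most a constant factor. ∎

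### Analysis of the Weights

*Proof of Lemma 3.1.* By (3) and (4),

$$\|\sinh u+v\|\le\gamma\sqrt{2N}+\gamma^2\le2\gamma\sqrt N.$$

Proposition 2.3 then gives

$$\sum_j\omega_j\phi_j\le4N\gamma^2. \tag{8}$$

In particular $\phi_j\le N$, so $|u_j|\le\ln(3N)$ by Proposition A.2. Thus $|\alpha u_j|\le1/2$, and $h'$ and $g'$ are positive.

From (5),

$$h_j'g_j'=(1+\alpha\gamma)\,\mu\,\big[\omega_j(1+\alpha\phi_j)+4\alpha\gamma^2\big].$$

Summing over $j$ gives $\mu'=(1+\alpha\gamma)\mu\,\xi$, where

$$\xi=1+\frac{\alpha}{2N}\sum_j\omega_j\phi_j+2\alpha\gamma^2 .$$

By (8), $1\le\xi\le1+4\alpha\gamma^2$. This proves the bound on $\mu'$ and shows that

$$\omega_j'\ge\frac{\omega_j(1+\alpha\phi_j)+4\alpha\gamma^2}{1+4\alpha\gamma^2}.$$

Both $\omega_j'\ge1$ and the second inequality in (6) follow. ∎

### Analysis of the Price

**Proposition 3.1.** $\displaystyle W'\le W\,(1+11\alpha\gamma^2)\prod_{j\in E}(1+\alpha\phi_j)^4$.

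*Proof.* Since $N\ge3$, we have $\alpha\le1/4$. By (3) and (4), $\gamma-\sinh u_j\le v_j+\gamma^2$. Proposition A.4 and $\omega_j\ge1$ therefore give

$$g_j'\le g_j\,(1+\alpha v_j+4\alpha\phi_j+11\alpha\gamma^2).$$

The vector $z^*$ is nonnegative and vanishes outside $E$. Hence

$$W'\le W+\alpha\big[(Hu)^Tw^*+(Gv)^Tz^*\big]+\sum_{j\in E}g_jz_j^*\,(4\alpha\phi_j+11\alpha\gamma^2).$$

The bracket is zero by Proposition 2.1(i), and $\sum_{j\in E}g_jz_j^*\le W$. Thus

$$\frac{W'}{W}\le1+11\alpha\gamma^2+4\alpha\sum_{j\in E}\phi_j ,$$

which is at most the stated product. ∎

*Proof of Lemma 3.2.* Take logarithms in Proposition 3.1, and use (6) and $|E|\le k$, to obtain

$$\ln\frac{W'}W\le(11+16k)\alpha\gamma^2+4\sum_{j\in E}\ln\frac{\omega_j'}{\omega_j}.$$

Twice the last term cancels the change in the barrier term of $F$. Since $\mu'\ge(1+\alpha\gamma)\mu$,

$$F(h',g')-F(h,g)\le54k\alpha\gamma^2-\ln(1+\alpha\gamma).$$

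The first term equals $0.45\,\alpha\gamma$. Because $\alpha\gamma\le1/480$, we have $\ln(1+\alpha\gamma)\ge0.95\,\alpha\gamma$. ∎

## 4. Direction-Finding Algorithm 2

In this section the balanced shift is fixed, and $\gamma=1/(120k)$ with $1\le k\le n$. Write

$$f(u,v)=\sinh u+v-\gamma e .$$

Since $\cosh\ge1$, it follows from (3) that any two points of $\bar V$ satisfy

$$\langle f(u,v)-f(\tilde u,\tilde v),\,u-\tilde u\rangle\ge\|u-\tilde u\|^2. \tag{9}$$

Algorithm 2 approximately solves the proximal equations $f(u,v)+K(u-u^t)=0$ for $t=0,1,\dots$. Consecutive solutions may be far apart. Their second differences, however, are bounded on average, so linear extrapolation usually provides a good starting point.

**Algorithm 2** $(\bar V,\omega,\gamma)$

**Step 0 (Initialization).** Set

$$R=\gamma\sqrt{2N},\qquad K=\max\{1,R^{2/3}\},\qquad \varepsilon=\frac{\gamma^2}{5K}.$$

Set $(u^{-1},v^{-1})=(u^0,v^0)=(0,0)$ and $t=0$.

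**Step 1 (Extrapolate).** Set $(\hat u,\hat v)=2(u^t,v^t)-(u^{t-1},v^{t-1})$. For $\lambda\ge K$, define

$$\rho_\lambda(u,v)=f(u,v)+K(u-u^t)+(\lambda-K)(u-\hat u).$$

Set $(u,v)=(\hat u,\hat v)$ and $\lambda=\lambda_t=\max\{K,\,4\|\rho_K(\hat u,\hat v)\|\}$.

**Step 2 (Newton Steps).** Perform (a) and (b), and repeat them until $\lambda=K$ and $\|\rho_K(u,v)\|\le\varepsilon$.

(a) Set $\sigma=1/(2+2\|u-\hat u\|)$, and replace $\lambda$ by $\max\{K,(1-\sigma)\lambda\}$.

(b) Find $(d,d')\in\bar V$ with

$$(\lambda+\cosh u_j)\,d_j+d_j'=-\rho_\lambda(u,v)_j\qquad(j=0,\dots,n), \tag{10}$$

and add it to $(u,v)$.

**Step 3 (Test for Termination).** Set $(u^{t+1},v^{t+1})=(u,v)$. If $\|u^{t+1}-u^t\|<4\varepsilon$, return this point. Otherwise increase $t$ by one and go to Step 1.

All points generated lie in $\bar V$. We call one execution of Steps 1–3 a *round*, and write $\eta_t=\|u^{t+1}-\hat u\|$ for the extrapolation error in round $t$.

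**Lemma 4.1 (Cost of a Round).** In round $t$, Step 2 ends after at most

$$2+(3+4\eta_t)\ln(\lambda_t/K)+\ln(K/\varepsilon)$$

Newton steps.

**Lemma 4.2 (Extrapolation Errors).** Algorithm 2 stops after $T=O(K\ln N)$ rounds. Moreover, $\|f(u^t,v^t)\|\le2R$ for $0\le t\le T$, and

$$\sum_{t=0}^{T-1}\eta_t^2\le5K .$$

**Theorem 4.1.** Assume A1. For every balanced shift, Algorithm 2 returns a point of $\bar V$ satisfying (4) after $O\big((1+(n/k^2)^{1/3})\ln^2n\big)$ Newton steps. The implied constant is absolute.

*Proof.* At the returned point, $\|f\|\le\varepsilon+4K\varepsilon\le\gamma^2$, which is (4).

We next bound $\lambda_t$. Lemma 4.2 gives $\|\sinh u^t+v^t\|\le3R$, and $9R^2\le N$. By Propositions 2.3 and A.2, $|u_j^t|\le\ln(3N)$. Hence $|v_j^t|\le3R+3N$ and $|\sinh\hat u_j|\le(3N)^3$. Since $K\le N$, it follows that $\lambda_t$ is bounded by a fixed polynomial in $N$. The same is true of $K/\varepsilon=5K^2/\gamma^2$.

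By Lemma 4.1, round $t$ therefore takes $O((1+\eta_t)\ln N)$ Newton steps. By Lemma 4.2,

$$\sum_t(1+\eta_t)\le\sum_t(2+\eta_t^2)\le2T+5K=O(K\ln N).$$

Finally, $R^2\le n/k^2$, so $K\le1+(n/k^2)^{1/3}$. ∎

### Analysis of a Round

**Proposition 4.1.** Let $\rho$ and $\rho^+$ be the values of $\rho_\lambda$ before and after the step (10). If $\|\rho\|\le\lambda$, then $\|\rho^+\|\le\|\rho\|^2/(4\lambda)$.

*Proof.* Take the inner product of (10) with $d$. Since $\langle d,d'\rangle=0$,

$$\sum_j\omega_jd_j^2\cosh u_j+\lambda\|d\|^2\le\|\rho\|\,\|d\| .$$

Hence $\max_j|d_j|\le\|d\|\le\|\rho\|/\lambda\le1$, and

$$\sum_j\omega_jd_j^2\cosh u_j\le\|\rho\|\,\|d\|-\lambda\|d\|^2\le\frac{\|\rho\|^2}{4\lambda}.$$

The new residual is $\rho_j^+=\sinh(u_j+d_j)-\sinh u_j-d_j\cosh u_j$. By Proposition A.3, $|\rho_j^+|\le d_j^2\cosh u_j$. The last inequality in (3) completes the proof. ∎

*Proof of Lemma 4.1.* We first show that

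$$\|\rho_\lambda(u,v)\|\le\lambda/4 \tag{11}$$

on entering Step 2 and after each execution of (b). It holds on entry by the choice of $\lambda_t$. When (a) replaces $\lambda$ by $\lambda'\ge(1-\sigma)\lambda$, we have

$$\|\rho_{\lambda'}(u,v)\|\le\frac\lambda4+\sigma\lambda\|u-\hat u\|=\Big(\frac34-\sigma\Big)\lambda\le\lambda'.$$

Proposition 4.1 then restores (11).

By (9) and the Cauchy–Schwarz inequality, any two points of $\bar V$ satisfy

$$\lambda\|u-\tilde u\|\le\|\rho_\lambda(u,v)-\rho_\lambda(\tilde u,\tilde v)\|. \tag{12}$$

Take $(\tilde u,\tilde v)=(\hat u,\hat v)$. Then (11) and (12) give $\|u-\hat u\|\le1/4+\lambda_t/(4K)$. So $\sigma$ is bounded away from zero, and $\lambda$ reaches $K$. From then on the residual is at most $K/4$, and each Newton step divides it by at least 16. Step 2 thus ends within $1+\ln(K/\varepsilon)$ further steps.

Now that $(u^{t+1},v^{t+1})$ is known to exist, use it as the comparison point in (12). For every $\lambda\ge K$,

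$$\|\rho_\lambda(u^{t+1},v^{t+1})\|\le\varepsilon+\lambda\eta_t .$$

Every point satisfying (11) therefore has $\|u-u^{t+1}\|\le1/2+\eta_t$, and so $\|u-\hat u\|\le1/2+2\eta_t$. Consequently $\sigma\ge1/(3+4\eta_t)$ throughout the round, and $\lambda$ reaches $K$ within $1+(3+4\eta_t)\ln(\lambda_t/K)$ steps. ∎

### Analysis of the Extrapolation

*Proof of Lemma 4.2.* Let $f^t=f(u^t,v^t)$. Define $r^0=f^0=-\gamma e$ and $r^t=K(u^{t-1}-u^t)$ for $t\ge1$. The stopping rule of Step 2 gives $\|f^t-r^t\|\le\varepsilon$. Applying (9) to consecutive iterates, we get

$$\langle r^t-r^{t+1},\,r^{t+1}\rangle\ge\frac{\|r^{t+1}\|^2}{K}-2\varepsilon\|r^{t+1}\|.$$

If round $t$ is not the last, then $\|r^{t+1}\|\ge4K\varepsilon$, so the right side is at least $\|r^{t+1}\|^2/(2K)$. Expanding $\|r^t\|^2$ then yields

$$\|r^t\|^2\ge\Big(1+\frac1K\Big)\|r^{t+1}\|^2+\|r^t-r^{t+1}\|^2. \tag{13}$$

Also $\|r^0\|=R\ge4K\varepsilon$. Hence, whenever round $t$ is started,

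$$(4K\varepsilon)^2\le\|r^t\|^2\le R^2(1+1/K)^{-t}.$$

Since $R/(4K\varepsilon)=150k\sqrt{2N}$, the number of rounds is $T=O(K\ln N)$.

In the last round, $\|r^T\|<4K\varepsilon\le\|r^{T-1}\|$. Thus $\|r^t\|\le R$ and $\|f^t\|\le R+\varepsilon\le2R$ for all $t\le T$.

Summing (13) gives

$$\sum_{t=0}^{T-2}\|r^t-r^{t+1}\|^2+\|r^{T-1}\|^2\le R^2 .$$

Since $\|r^{T-1}-r^T\|\le2\|r^{T-1}\|$, we obtain $\sum_{t<T}\|r^t-r^{t+1}\|^2\le4R^2$. For $t\ge1$,

$$K\eta_t=K\|u^{t+1}-2u^t+u^{t-1}\|=\|r^t-r^{t+1}\|,$$

while $K\eta_0=\|r^1\|\le R$. Therefore $\sum_t\eta_t^2\le5R^2/K^2\le5K$. ∎

## 5. Remarks

**Degenerate Problems.** Without uniqueness, Theorem 3.1 delivers the optimal partition but not an optimal point. If $\beta$ is a basis, the remaining problem has low dimension. A primal optimal solution is determined by the values $x_j$, $j\in\beta^*\setminus\beta$, and a dual optimal solution by the values $s_j$, $j\in\beta\setminus\beta^*$. What remains is two systems of linear constraints in at most $k$ variables altogether, to which the method of [11] applies.

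It matters that $k$ is measured from the optimal partition and not from an arbitrary optimal basis. When $b=0$ and $c=0$, every basis is optimal, yet finding $\beta^*$ is the general problem of finding the largest support of a solution of $Ax=0$, $x\ge0$.

**Sparse Solutions.** The choice $\beta=\emptyset$ is allowed, so Theorem 3.1 also covers a cold start on any linear program with $|\beta^*|\le k$. For example, suppose that the problem of minimizing $\|x\|_1$ subject to $Ax=b$ has integer data, satisfies A1, and has a unique solution with at most $k\le\sqrt n$ nonzero components. Given $k$, its signed support is found in $O((kn)^{1/3}L\ln^3n)$ Newton steps, and one more linear system gives the solution. No restricted isometry or incoherence condition is needed.

**Range of the Improvement.** The result has four limitations.

- It gives no gain once $k$ reaches $\sqrt n$.
- It depends on $n$ rather than on the rank. Up to logarithms, it improves on [11] only when $kn$ is smaller than $\min\{m,n-m\}^{3/2}$.
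- The term $k\ln n$ in (7) is absorbed by $L$, but not necessarily by $\ln\chi$. If $\chi$ is polynomial in $n$, then (7) improves on $\sqrt n\ln\chi$ only for $k$ below roughly $n^{1/8}$.
- It counts linear systems. It makes no claim about bit complexity, and it does not improve the total operation counts obtained for dense data by fast matrix multiplication [7, 20].

We do not know whether the factor $n^{1/3}$ can be replaced by a power of $\ln n$ while the dependence on $k$ stays polynomial.

## Appendix – Some Hyperbolic Inequalities

Recall that $\phi(a)=a\sinh a$.

**Proposition A.1.** For all real $a$, $a^2\le\phi(a)$ and $\sinh a-a\le\phi(a)$.

*Proof.* The first inequality follows from $|\sinh a|\ge|a|$. The second is clear for $a\le0$ and for $a\ge1$. For $0<a<1$, the power series gives $\sinh a-a\le a^3(\sinh1-1)\le a^2$. ∎

**Proposition A.2.** If $\phi(a)\le N$ and $N\ge1$, then $|a|\le\ln(3N)$.

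*Proof.* This is clear if $|a|\le1$. Otherwise $\sinh|a|\le N$, so $\exp|a|\le2N+1$. ∎

**Proposition A.3.** If $|d|\le1$, then $|\sinh(a+d)-\sinh a-d\cosh a|\le d^2\cosh a$.

*Proof.* The expression equals $(\cosh d-1)\sinh a+(\sinh d-d)\cosh a$. Its absolute value is at most $(\exp|d|-1-|d|)\cosh a\le d^2\cosh a$. ∎

**Proposition A.4.** If $0<\alpha\le1/4$, $0<\gamma\le1/2$ and $|\alpha a|\le1/2$, then

$$\frac{1+\alpha\gamma}{1+\alpha a}\,\big(1+\alpha\phi(a)+4\alpha\gamma^2\big)\le1+\alpha(\gamma-\sinh a)+4\alpha\phi(a)+10\alpha\gamma^2 .$$

*Proof.* We have the identity

$$\frac{1+\alpha\gamma}{1+\alpha a}=1+\alpha(\gamma-a)+\frac{\alpha^2a(a-\gamma)}{1+\alpha a}.$$

Since $a(a-\gamma)\le(3a^2+\gamma^2)/2$, the last term is at most $\alpha(3a^2+\gamma^2)/4$. Proposition A.1 therefore gives

$$\frac{1+\alpha\gamma}{1+\alpha a}\le1+\alpha(\gamma-\sinh a)+\tfrac74\alpha\phi(a)+\tfrac14\alpha\gamma^2 .$$

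The same fraction is at most $9/4$, so its product with $\alpha\phi(a)+4\alpha\gamma^2$ is at most $\tfrac94\alpha\phi(a)+9\alpha\gamma^2$. Adding the two bounds gives the result. ∎
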